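\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm}
\usepackage{algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\EllAS}{\texttt{EllAS}}

\title{A Short Termination Proof for an Active Set Algorithm in Robust Combinatorial Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the dual active set algorithm \EllAS{} of Buchheim and De
Santis, which solves continuous relaxations of robust combinatorial
problems under ellipsoidal uncertainty. Their main theorem states that,
for $n$ variables and $m$ constraints, the algorithm finds an optimal
primal-dual pair within $n2^m$ iterations, provided that no dual step has
length zero. We give a simpler proof. It does not require showing that
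cutting planes improve the dual bound: any cycle would contain a dual
step, and dual steps make progress by convexity. The termination argument
thus needs neither strong duality, nor uniqueness of primal solutions,
nor linear independence of the active rows, and it yields the bound
$2^{m+1}-1$. We also correct one stopping test and prove that the primal
points used by the algorithm exist.

\medskip\noindent
{\bf Keywords.} Robust Optimization, Active Set Methods, Finite Termination
\end{abstract}

\section{Introduction}

We consider robust combinatorial optimization problems of the form
\begin{equation}\label{RP}\tag{RP}
  \min_{x\in P\cap\Z^n}\;\max_{\|v\|\le 1}\;(c+Q^{\frac12}v)^\top x\;,
\end{equation}
in which the cost vector ranges over an ellipsoid with center $c\in\R^n$
and symmetric positive definite shape matrix $Q$; see~\cite{BN}. Here
$P=\{x\in\R^n\mid Ax\le b\}$ is a polytope with $A\in\R^{m\times n}$,
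whose description includes bounds $l\le x\le u$. The rows may be
available only through a separation oracle. Evaluating the inner maximum
and dropping integrality leads to the relaxation
\begin{equation}\label{R}\tag{R}
  \begin{array}{ll}
    \min & f(x)=c^\top x+\sqrt{x^\top Qx}\\
    \textnormal{s.t.} & Ax\le b\;.
  \end{array}
\end{equation}

Buchheim and De Santis~\cite{BD} solve~\eqref{R} by the active set
algorithm \EllAS{}. It maintains a dual feasible point and a working set
of constraints, which grows in \emph{primal steps} and shrinks in
\emph{dual steps}. Their main result~\cite[Theorem~4]{BD} says that if
all dual steps have non-zero length, then \EllAS{} returns optimal
solutions of~\eqref{R} and its dual after at most $n2^m$ iterations. All
our references to~\cite{BD} concern the arXiv version.

The proof in~\cite{BD}, which is the only one we know, follows the
analysis of active set methods for quadratic programming in~\cite{NW}.
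Its central claim is that adding a violated constraint strictly increases
the optimal value of the dual subproblem. This is derived from the
existence and uniqueness of an optimal solution of the primal subproblem,
together with strong duality. A separate linear independence argument
limits the number of consecutive dual steps. Strict progress after each
insertion is also the basis of the classical analyses of
Wolfe~\cite{Wolfe} and of Goldfarb and Idnani~\cite{GI};
see~\cite{SS} for a recent account of the latter.

We show that, under the hypothesis of the theorem, this claim is not
needed. Primal steps only enlarge the working set, so the algorithm cannot
return to a working set without a dual step, and a dual step of non-zero
length cannot be undone. The linear independence argument is not needed
either, since it suffices to count the dual steps over the whole run.

Several ingredients are not ours. Ordering dual points first by value and
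then by norm, and the fact that dual steps improve in this order, are taken
from~\cite[Proposition~4]{BD}; we reprove this in a few lines. Proving
finiteness by excluding repeated working sets is
classical~\cite{Wolfe,GI,NW}. Charging deletions to insertions is familiar
from the analysis of Wolfe's method and of Frank--Wolfe
variants~\cite{CJK,LJ}. Our contribution is the observation that these
ingredients alone give termination, with a better bound. We also supply
the argument for the existence of the primal points
(Lemma~\ref{lem:regular}), and we correct a stopping test which, as
printed in~\cite{BD}, can return an infeasible point. No result
of~\cite{BD} is used without proof.

Sections~\ref{sec:dual} and~\ref{sec:sub} introduce the dual problem and
its subproblems. In Section~\ref{sec:alg}, we state the algorithm and
verify its output. Section~\ref{sec:conv} contains the termination proof,
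and Section~\ref{sec:conc} some final remarks.

\section{The Dual Problem}\label{sec:dual}

The dual problem used by \EllAS{} is
\begin{equation}\label{D}\tag{D}
  \begin{array}{ll}
    \max & -b^\top\lambda\\
    \textnormal{s.t.} & \|g(\lambda)\|\le 1,\quad \lambda\ge 0\;,
  \end{array}
  \qquad\text{where } g(\lambda):=Q^{-\frac12}(c+A^\top\lambda)\;.
\end{equation}
Taking $Q^{\frac12}x$ as the new primal variable changes neither $g$
nor~\eqref{D}, so we assume $Q=I$ from now on. We also assume that $A$ has
no zero row; if $P\neq\emptyset$, such a row is never violated and plays
no role.

For $x\in P$ and $\lambda$ feasible for~\eqref{D}, the Cauchy--Schwarz
inequality gives
\begin{equation}\label{weak}
  f(x)\;\ge\; c^\top x-g(\lambda)^\top x\;=\;-\lambda^\top Ax\;\ge\;-b^\top\lambda\;.
\end{equation}
A feasible pair with $f(x)=-b^\top\lambda$ is therefore optimal.

\section{The Active Set Subproblem}\label{sec:sub}

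For a working set $W\subseteq\{1,\dots,m\}$, let $A_W$ and $b_W$ consist
of the rows indexed by~$W$, and let $\R^W$ be the space of vectors in
$\R^m$ that vanish outside~$W$. The subproblem is
\begin{equation}\label{DW}\tag{D$_W$}
  \max\,\{-b^\top\lambda\mid\lambda\in E_W\}\;,\qquad
  E_W:=\{\lambda\in\R^W\mid \|g(\lambda)\|\le 1\}\;.
\end{equation}
It will only be considered when $E_W\neq\emptyset$. We call $W$
\emph{regular} if $\|g(\nu)\|<1$ for some $\nu\in\R^W$.

\subsection{Unbounded Case}

Suppose that $A_Wz=b_W$ has no solution. Then the orthogonal projection
$p(W)$ of $-b$ onto $\{q\in\R^W\mid A^\top q=0\}$ is non-zero, and
\begin{equation}\label{ray}
  A^\top p(W)=0\;,\qquad b^\top p(W)=-\|p(W)\|^2<0\;.
\end{equation}
Hence \eqref{DW} is unbounded, and $p(W)$ is its unbounded direction of
steepest ascent.

\subsection{Bounded Case}

Suppose that $A_Wz=b_W$ for some $z$. Then
$b^\top\lambda=z^\top(g(\lambda)-c)$ on $\R^W$. As $g(E_W)$ is compact,
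\eqref{DW} has optimal solutions. They form a closed convex set, whose
unique element of minimal norm we denote by $\tilde\lambda(W)$.

\begin{lemma}\label{lem:point}
  Let $W$ be regular, let \eqref{DW} be bounded, and put
  $\lambda=\tilde\lambda(W)$. If $b_W\neq0$, there is a unique $\tau>0$
  such that $x(W):=-\tau g(\lambda)$ satisfies $A_Wx(W)=b_W$. If $b_W=0$,
  put $x(W):=0$. In both cases, $f(x(W))=-b^\top\lambda$.
\end{lemma}
\begin{proof}
  The case $b_W=0$ is trivial. Otherwise, the objective is a non-zero
  linear function on $\R^W$, so that $\|g(\lambda)\|=1$. The convex
  function $\frac12\|g(\cdot)\|^2$ on $\R^W$ has gradient $A_Wg(\lambda)$
  at $\lambda$. This gradient is non-zero because, by regularity,
  $\lambda$ is not a minimizer. The Lagrange multiplier rule for a single
  active inequality with non-zero gradient gives
  $-b_W=\tau A_Wg(\lambda)$ with $\tau\ge0$. As $b_W\neq 0$, this $\tau$
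  is positive and unique. For $x=x(W)$ we have $\|x\|=-g(\lambda)^\top x$
  and $A_Wx=b_W$, so both inequalities in~\eqref{weak} are equations.
\end{proof}

The point $x(W)$ is the one computed in~\cite[Section~3.2]{BD}. If
$b^\top\lambda\neq0$, solving $f(-\tau g(\lambda))=-b^\top\lambda$ for
$\tau$ gives the closed formula stated there.

\section{The Active Set Method \EllAS}\label{sec:alg}

We call $W$ a \emph{primal set} if \eqref{DW} is bounded and
$\tilde\lambda(W)\ge0$, and a \emph{dual set} otherwise. This distinction
depends on $W$ alone. Algorithm~\ref{alg} is \EllAS{} in this notation,
with the choices of $i$ and $j$ left arbitrary.

\begin{algorithm}
  \caption{\EllAS}\label{alg}
  {\bf Input:} a regular set $W$ and a point $\lambda\in E_W$ with $\lambda\ge0$
  \begin{algorithmic}[1]
    \Loop
      \If{$W$ is a primal set}\Comment{primal step}
        \State set $\lambda:=\tilde\lambda(W)$
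        \State if $b^\top\lambda=0$ and $0\in P$, {\bf stop} with $(0,\lambda)$\label{line:zero}
        \State if $x(W)\in P$, {\bf stop} with $(x(W),\lambda)$
        \State add to $W$ the index $i$ of a row violated by $x(W)$
      \Else\Comment{dual step}
        \State set $p:=\tilde\lambda(W)-\lambda$ if \eqref{DW} is bounded, and $p:=p(W)$ otherwise
        \State if \eqref{DW} is unbounded and $p\ge0$, {\bf stop} with ``$P=\emptyset$''
        \State set $\alpha:=\min\{-\lambda_j/p_j\mid p_j<0\}$, and let $j$ attain the minimum
        \State set $\lambda:=\lambda+\alpha p$ and remove $j$ from $W$
      \EndIf
    \EndLoop
  \end{algorithmic}
\end{algorithm}

The \emph{standard initialization} of~\cite{BD} selects one bound on each
original variable: the upper bound if $c_i<0$ and the lower bound
otherwise, with multiplier~$|c_i|$. Then $|W|=n$ and $g(\lambda)=0$, so
that $W$ is regular. As in~\cite[Theorem~4]{BD}, we assume throughout that
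\begin{equation}\label{N}\tag{N}
  \text{every steplength $\alpha$ computed by the algorithm is non-zero.}
\end{equation}
In a dual step with \eqref{DW} bounded, some entry $k$ of
$\tilde\lambda(W)$ is negative. Given $\lambda\ge0$, we then have
$p_k<-\lambda_k\le0$, and hence $0<\alpha<1$.

\begin{lemma}\label{lem:regular}
  At every iteration, $\lambda\in E_W$, $\lambda\ge0$, and $W$ is
  regular. In particular, all steps are well defined.
\end{lemma}
\begin{proof}
  A primal step clearly preserves these properties. After a dual step,
  $\lambda+\alpha p$ is non-negative and lies in $\R^{W\setminus\{j\}}$.
  If $A^\top p\neq0$, then \eqref{DW} is bounded and $g(\lambda+\alpha p)$
  lies strictly between the distinct points $g(\lambda)$ and
  $g(\tilde\lambda(W))$ of the unit ball. Its norm is thus less than one,
  which proves both feasibility and regularity. If $A^\top p=0$, then
  moving along $p$ does not change $g$. So $\lambda+\alpha p$ is feasible,
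  and if $\nu$ shows that $W$ is regular, then $\nu-(\nu_j/p_j)\,p$ shows
  that $W\setminus\{j\}$ is regular.
\end{proof}

\begin{proposition}\label{prop:correct}
  Any pair returned by the algorithm is optimal for~\eqref{R}
  and~\eqref{D}, and the answer ``$P=\emptyset$'' is given only if it is
  true.
\end{proposition}
\begin{proof}
  A returned pair is feasible and, by Lemma~\ref{lem:point} or by
  $f(0)=0$, has equal objective values. It is optimal by~\eqref{weak}. If
  $p(W)\ge0$, then by~\eqref{ray} any $x\in P$ would satisfy
  $0=p(W)^\top Ax\le p(W)^\top b<0$.
\end{proof}

Algorithm~\ref{alg} differs from the pseudocode in~\cite{BD} in two
details. Both are necessary for the theorem to hold.

First, the test in Line~\ref{line:zero} is printed there without the
condition $0\in P$. For $n=1$, $c=0$, $[l,u]=[0,2]$, and the further
constraint $x\ge1$, the printed version returns the infeasible point $0$
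in its first iteration. The correction changes the run only when the
printed version is about to give a wrong answer. Since the printed version
never stops later than ours, the iteration bounds below apply to it as
well.

Second, the pseudocode accepts any dual feasible input, whereas we ask for
a regular set. For $c=(-1,0)^\top$, $\lambda=0$, and $W$ consisting of the
row $-x_2\le-1$, we have $E_W=\{0\}$, but $f$ has no minimizer on the line
$x_2=1$ and the point $x(W)$ does not exist. Regularity holds for the
standard initialization. By Lemma~\ref{lem:regular}, it also holds for the
warm starts of~\cite[Section~6]{BD}, which add a row to the final working
set of an earlier run.

\section{Convergence Analysis}\label{sec:conv}

The next lemma is the whole argument against cycling. All it uses about
the index added in a primal step is that it is not already in $W$, which
follows from $A_Wx(W)=b_W$.

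\begin{lemma}\label{lem:once}
  No primal set is the working set of two different iterations.
\end{lemma}
\begin{proof}
  Order the pairs $\Phi(\lambda):=(b^\top\lambda,\|\lambda\|)$
  lexicographically. By definition, $\tilde\lambda(W)$ is the unique
  minimizer of $\Phi$ on $E_W$, so a primal step does not
  increase~$\Phi$. A dual step strictly decreases $\Phi$. This is clear if
  $b^\top p<0$. Otherwise, \eqref{DW} is bounded and $\lambda$ is an
  optimal solution different from $\tilde\lambda(W)$. Then
  $\|\tilde\lambda(W)\|<\|\lambda\|$, so the step keeps $b^\top\lambda$
  and reduces $\|\lambda\|$ by convexity.

  Two iterations with the same primal set $W$ both set $\lambda$ to
  $\tilde\lambda(W)$, so no dual step lies between them. But then the
  working set has grown in every step from the first to the second, a
  contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
  Under assumption~\eqref{N}, Algorithm \EllAS{} stops after at most
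  $2^{m+1}-1$ iterations. It returns optimal solutions of~\eqref{R}
  and~\eqref{D} if $P\neq\emptyset$, and reports infeasibility otherwise.
  With the standard initialization, it needs at most $n2^m$ iterations for
  every $n\ge1$.
\end{theorem}
\begin{proof}
  Suppose that iteration $N$ is reached, after $s$ primal and $t$ dual
  steps, and let $W_1,\dots,W_N$ be the working sets. By
  Lemma~\ref{lem:once}, the $s$ primal sets and $W_N$ are pairwise
  distinct, so $s+1\le2^m$. If $t>s$, the size of the working set has
  dropped by $t-s$, so a dual step was taken at each of the sizes
  $|W_N|+1,\dots,|W_1|$. This gives $t-s$ further sets, since they are dual
  sets and larger than $W_N$. In either case $t+1\le2^m$, and hence
  \[
    N=s+t+1\le 2^{m+1}-1\;.
  \]
  The output is correct by Proposition~\ref{prop:correct}. For $n\ge2$,
  the bound $n2^m$ follows.

  For $n=1$, one equation determines $x$, so adding a violated row to a
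  singleton makes $A_Wz=b_W$ unsolvable and produces a dual set. With the
  standard initialization, the sizes therefore stay in $\{0,1,2\}$, and
  every odd iteration has a singleton as its working set. No singleton
  occurs twice, by Lemma~\ref{lem:once}: it is either a primal set itself
  or is followed by the primal set $\emptyset$. Thus $N\le2m\le2^m$.
\end{proof}

\section{Conclusions}\label{sec:conc}

We obtained the termination theorem for \EllAS{} from the progress of its
dual steps alone. The primal subproblem enters only through the
construction of the point to be separated, and the factor $n$ in the
iteration bound is replaced by $2$. Like the original theorem, ours assumes
non-zero steplengths, and we make no claim about runs that violate this
assumption. The $O(n^2)$ implementation of a single iteration is a separate
result of~\cite{BD}, which we neither use nor modify.

\end{document}
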